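# AUDIT: Recourse Bandits with a Language Model of Unknown Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse bandit, each of $T$ patients receives one of $K$ treatments and a bounded change to some of $d$ features. The learner may consult a large language model (LLM). The main guarantee stated for LIBRA (Cao et al. 2026) is regret $\widetilde O(\min\{\eta T,d\sqrt{KT}\})$, and it requires knowing the LLM's suboptimality $\eta$. We remove this requirement for Euclidean recourse, a smooth link, and any patient sequence fixed in advance. Once $T$ exceeds a polynomial in $d$ and $K$, our algorithm AUDIT has regret
$$\widetilde O\big(\min\{\eta T+\sqrt{dKT},\ d\sqrt{KT}\}\big)$$
for all $\eta$ at once, using at most $dK$ queries. More generally, for a target $B$ it has regret $\widetilde O(B+\min\{\eta T,d^{3/2}KT/B\})$ with $\lceil d^2K^2T/B^2\rceil$ queries. Lower bounds show that this trade-off, including the exponent $3/2$, is optimal up to logarithmic factors.

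## 1. Introduction

A treatment plan often has two parts: a drug, and a modest change of habits that helps the drug work. The recourse bandit of Cao et al. (2024, 2026) models the task of learning both from outcomes. Learning from scratch costs regret of order $d\sqrt{KT}$. An LLM that already gives good advice could save much of this cost.

The improvement guarantee of Cao et al. (2026) states regret $\widetilde O(\min\{\eta T,d\sqrt{KT}\})$ when the LLM is $\eta$-suboptimal and a threshold is tuned to $\eta$. Anyone who knows $\eta$ can reach this rate by deciding at the outset whether to follow the LLM always or never. The difficulty is that $\eta$ is unknown. Outcomes show how well the advice works, but not how well the best plan would have worked. Finding that out means treating some patients against the advice.

This paper asks *how much of a warm start a learner can keep when it does not know the LLM's quality, must withstand a bad LLM, and can afford few queries.*

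### 1.1. Main Contributions and Results

1. **A warm start without knowing $\eta$.** With at most $dK$ queries, AUDIT keeps the worst-case rate $\widetilde O(d\sqrt{KT})$ and gains a factor of up to $\sqrt d$ when the LLM is accurate on average (Corollary 1).

2. **A full trade-off.** Regret $\widetilde O(B)$ under a perfect LLM is compatible with regret $\widetilde O(d^{3/2}KT/B)$ under every LLM (Theorem 2). The main tool estimates each patient's best achievable outcome to accuracy $\widetilde O(\epsilon)$ at a total regret of $\widetilde O(d^{3/2}K/\epsilon)$.

3. **Matching lower bounds.** The product $d^{3/2}KT$ cannot be reduced, even with unlimited queries (Theorem 3). In the regime of Corollary 2, every policy is matched up to logarithms by one tuning of AUDIT, for all $\eta$ at once and within the same query budget.

4. **A repair in the original generality.** LIBRA as printed can query in every round and incur linear regret (Example 1). A subroutine of AUDIT attains the rate claimed for LIBRA under any norm and adaptive contexts (Theorem 1).

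### 1.2. Literature Review

**Recourse bandits.** Cao et al. (2024) introduce the linear model with a human adviser. Cao et al. (2026) treat generalized linear rewards and LLM advice. Both tune their improvement guarantee to $\eta$.

**Bandits with hints.** Lattimore (2015) shows that in a $K$-armed bandit, regret $B$ to a favored arm forces worst-case regret of order $KT/B$. The closest work is Cutkosky et al. (2022). For one hint on one Euclidean ball, with no contexts and a parameter of constant norm, they obtain the frontier $dT/B$. We borrow their plan of testing the advice by small orthogonal perturbations and switching if it fails. In their problem a constant-factor estimate of a norm suffices. Comparing treatments requires additive accuracy, and we show that this changes $d$ to $d^{3/2}$.

**Value estimation.** Maiti et al. (2026) estimate the Euclidean norm of a reward vector to accuracy $\epsilon$ from $\widetilde O(d/\epsilon^2)$ samples by repeatedly measuring random sign vectors. Lemma 3 adapts this idea to changing contexts and to measurements that must all be nearly optimal. On the hypercube the corresponding task takes $\Theta(d^2/(\epsilon^2\log d))$ samples (Meisami 2026), so the geometry matters. Keeping a regression design independent of its noise is a device of Auer (2002) and Chu et al. (2011).

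**Learning from queried actions.** Gollapudi et al. (2021), Sakaue et al. (2025), and Sakaue (2026) learn linear objectives from actions shown in every round. Russo et al. (2024) and Bacchiocchi et al. (2026) study limited best-action queries without contexts. Our subroutine SPOT combines four known devices:

- a second-order perceptron step (Cesa-Bianchi et al. 2005a);
- random label requests (Cesa-Bianchi et al. 2005b);
- an online Newton reward update (as in Jun et al. 2017);
- a bonus that decays like the inverse sample size (as in Lee and Oh 2025).

## 2. Generalized Linear Recourse Bandits with LLM Advice

### 2.1. Problem Formulation

In round $t\le T$ a patient arrives with context $x_t=(x_{t,I},x_{t,M})\in\mathbb R^{d_I}\times\mathbb R^{d_M}$, where $d=d_I+d_M$. A *feasible pair* consists of an arm $a\in[K]$, with $K\ge2$, and a vector $\check x=(x_{t,I},\check x_M)$ satisfying $\|\check x_M-x_{t,M}\|\le\gamma$. The learner plays a feasible pair and observes
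$$r_t=\mu(\check x_t^\top\theta^\star_{a_t})+\xi_t .$$
The noise is conditionally centered and $\sigma$-sub-Gaussian. The link is known and satisfies $0<c_\mu\le\mu'\le L_\mu$. We scale so that $\|\theta_a^\star\|_2\le1$ and $\|\check x\|_2\le1$ for all feasible $\check x$.

The *score* of a pair is $\check x^\top\theta_a^\star\in[-1,1]$. Let $f_t^\star$ be the largest feasible score in round $t$. The *gap* of a pair is $f_t^\star$ minus its score. The recourse regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[\mu(f_t^\star)-\mu(\check x_t^\top\theta_{a_t}^\star)\big].$$

At the start of each round the LLM holds a feasible pair $(\check x_t^L,a_t^L)$, which a query reveals. This pair may depend on the parameters, the context, and the past. Write $\eta_t$ for its one-step regret and $\bar\eta=T^{-1}\mathbb E\sum_t\eta_t$. The LLM is *$\eta$-suboptimal* if $\eta_t\le\eta$ always, in which case $\bar\eta\le\eta$.

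Put $\kappa=L_\mu/c_\mu$ and $\ell=\log(2dKT)$. The constants $C,C_0,C_1,\dots$ and those hidden by $\lesssim$ depend only on $\sigma,c_\mu,L_\mu$.

LIBRA plays the LLM's pair whenever the confidence interval of its own optimistic pair is longer than $\Delta$. Its stated improvement and effort guarantees are
$$\mathrm{Regret}(T)\le\max\{1,\eta/\Delta\}\min\{\Delta T,\widetilde O(d\sqrt{KT})\},\qquad \widetilde O(d^2K/\Delta^2)\text{ queries}.\tag{1}$$
The proofs in the January 2026 version apply the elliptical potential lemma to proposed pairs that need not be played. Both conclusions can fail.

**Example 1.** Take a linear link, zero noise, $K=2$, $d_I=d_M=1$, $\gamma=1/2$, and $x_t=(1/2,0)$. Let $\theta_1^\star=0$ and $\theta_2^\star=(1/2,0)$. The LLM always recommends arm 1, and $\Delta=\eta=1/4$.

While LIBRA defers, all rewards are zero, so all its intervals are centered at zero. The unplayed arm 2 has upper confidence bound at least $1/2$. The interval of the optimistic pair therefore has length at least $1$. By induction, LIBRA makes $T$ queries and has regret $T/4$.

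### 2.2. The Spot-Check Algorithm (SPOT)

Given a set of played rounds, let $V_a=\kappa I+\sum_s\check x_s\check x_s^\top$, where the sum runs over those rounds that used arm $a$. Let $\hat\theta_a$ be the unique solution of
$$\sum_s\big(\mu(\check x_s^\top\theta)-r_s\big)\check x_s+L_\mu\theta=0.\tag{2}$$
Set $\rho=(\sigma/c_\mu)\sqrt{3d\ell}+\sqrt\kappa$ and $\Theta_a=\{\theta:\|\theta-\hat\theta_a\|_{V_a}\le\rho\}$.

**Lemma 1 (Uncertainty Set).** *Suppose each round is included or excluded before its reward is seen. With probability at least $1-1/T$, we have $\theta_a^\star\in\Theta_a$ for all arms at all times. Moreover, the included rounds of each arm satisfy $\sum_t\|\check x_t\|^2_{V_a^{-1}}\le2d\ell$, with $V_a$ evaluated before round $t$.*

We call the event in Lemma 1 *coverage*.

> **Algorithm 1: SPOT$(\beta,N)$.** Start with $\theta_a=0$ for every arm. In each round:
>
> 1. Replace each $\theta_a$ by its $\|\cdot\|_{V_a}$-projection onto $\Theta_a$.
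> 2. Choose the feasible pair $(\check x_t,a_t)$ that maximizes $\check x^\top\theta_a+\beta\|\check x\|^2_{V_a^{-1}}$.
> 3. Toss a coin with heads probability $N/(2T)$. On heads, query the LLM if fewer than $N$ queries have been made. After a query, add $\beta V_{a_t^L}^{-1}\check x_t^L$ to $\theta_{a_t^L}$ and subtract $\beta V_{a_t}^{-1}\check x_t$ from $\theta_{a_t}$.
> 4. Play $(\check x_t,a_t)$ and update $V_{a_t}$ and $\Theta_{a_t}$. Then add $c_\mu^{-1}\big(r_t-\mu(\check x_t^\top\theta_{a_t})\big)V_{a_t}^{-1}\check x_t$ to $\theta_{a_t}$.

### 2.3. Theoretical Performance Guarantees for SPOT

**Theorem 1 (Spot-Check Guarantee).** *Let $\beta\ge1$ and $N\in\{0,\dots,T\}$. For any norm and adaptively chosen contexts,*
$$\mathrm{Regret}(T)\le C\ell\beta dK+\min\Big\{\kappa\bar\eta T+\frac{C\ell dKT}{\beta N},\ \frac{C\ell dT}{\beta}\Big\},$$
*where the first entry is infinite if $N=0$. If SPOT runs only on some rounds, each selected before its coin and reward are drawn, the bound holds for the regret in those rounds.*

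For $dK\le\Delta T\le d\sqrt{KT}$, take $\beta=\Delta T/(dK)$ and $N=\lceil T/\beta^2\rceil$. This gives the regret in (1) up to logarithms, with $\lceil d^2K^2/(\Delta^2T)\rceil$ queries. For larger $\Delta$, use SPOT$(\sqrt{T/K},0)$, whose regret is $O(\ell d\sqrt{KT})$. For smaller $\Delta$, always following the LLM suffices.

In general, Theorem 1 pairs regret $\widetilde O(B)$ under a perfect LLM with worst-case regret $\widetilde O(d^2KT/B)$. In this bound, any gain over $d\sqrt{KT}$ is paid for by an equal loss in the worst case. The next section does better.

## 3. The AUDIT Algorithm

**Motivation.** A learner that knew $f_t^\star$ could measure its own regret and drop the LLM once that regret became too large. It needs only the value of the best plan, which is cheaper to learn than the plan itself.

**Technical challenges.** Estimating values to accuracy $\epsilon$ takes about $dK/\epsilon^2$ rounds, and each of these rounds treats a patient. We therefore first spend about $d^2K/G$ to find plans with gap $O(G)$, and then experiment only among those plans. The total cost $d^2K/G+GdK/\epsilon^2$ is smallest at $G=\sqrt d\,\epsilon$, where it has order $d^{3/2}K/\epsilon$.

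**Assumption 1.**

- (a) The recourse norm is $\sqrt{v^\top Av}$ for a positive definite matrix $A$.
- (b) The contexts are arbitrary but fixed in advance. Given the context and the pair played, each reward is drawn independently of the past.
- (c) The derivative $\mu'$ is $M_\mu$-Lipschitz.

Part (b) covers i.i.d. patients by conditioning. In (c), the linear link has $M_\mu=0$. The logistic link qualifies after linear extension outside $[-1,1]$.

### 3.1. Description of the Algorithm

Write the feasible vectors as $x_t(u)=(x_{t,I},\,x_{t,M}+\gamma A^{-1/2}u)$ with $\|u\|_2\le1$. Put $\vartheta_a=\gamma A^{-1/2}\theta^\star_{a,M}$. The score of $(a,u)$ and the *shortfall* of $u$ are
$$f_t(a,u)=x_t^\top\theta_a^\star+\vartheta_a^\top u,\qquad S_a(u)=\|\vartheta_a\|_2-\vartheta_a^\top u .$$
Since scores lie in $[-1,1]$, we have $\|\vartheta_a\|_2\le1$. For every $u$, the best score of arm $a$ equals $f_t(a,u)+S_a(u)$.

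The input is a target $B$ satisfying
$$\max\{d^{3/2}K,\ C_0M_\mu d^3K\}\le B\le\sqrt{dKT},\qquad C_0=61^2/c_\mu.\tag{3}$$
Set
$$G=\frac{d^2K}{B},\qquad\epsilon=\frac G{\sqrt d}\le1,\qquad N=\Big\lceil\frac{d^2K^2T}{B^2}\Big\rceil .$$
The audit has three components. Each component, and each copy of SPOT, keeps its own data.

**(i) Screening.** Compute $\hat\theta_a$ and $V_a$ from screening rounds only. Define
$$b_t(a,u)=\frac{\rho^2}G\|x_t(u)\|^2_{V_a^{-1}},\qquad \overline f_t=x_t(u)^\top\hat\theta_a+b_t,\qquad \underline f_t=x_t(u)^\top\hat\theta_a-\frac{b_t+G}2 .$$
Let the pair $z_t^0$ maximize $\overline f_t$, with value $U_t$. Round $t$ is a screening round if $b_t(z_t^0)>G$. In any other round, let $m_t$ be $U_t$ clipped to $[-1,1]$, and define the *candidates*
$$\mathcal C_t=\{a:\max_u\underline f_t(a,u)\ge U_t-8G\}.$$
This set contains the arm of $z_t^0$.

When arm $a$ first becomes a candidate, normalize a maximizer of $\underline f_t(a,\cdot)$ to a unit vector $e_a$, its *anchor*. If the maximizer is zero, use a fixed unit vector. A pair $(a,u)$ is *safe* if $a\in\mathcal C_t$ and $S_a(u)\le50G$.

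**(ii) Probing.** The routine of Lemma 3 spends $n_P$ rounds on arm $a$ and returns an estimate $\hat S_a$ of $S_a(e_a)$. It works with the linearized rewards
$$Y_t=\big(r_t-\mu(m_t)\big)/\mu'(m_t).$$

**(iii) Calibration.** Let $W_a=I+\sum_sx_s(e_a)x_s(e_a)^\top$ and $\tilde\theta_a=W_a^{-1}\sum_s(m_s+Y_s)\,x_s(e_a)$, summing over the calibration rounds of arm $a$. The estimate of $f_t^\star$ is
$$\hat v_t=\max_{a\in\mathcal C_t}\big\{x_t(e_a)^\top\tilde\theta_a+\hat S_a\big\}.$$

> **Algorithm 2: AUDIT$(B)$.** Set $\hat D=0$ and $E=C_1\ell\epsilon T$ for a sufficiently large $C_1$. In each round, perform the first step that applies, breaking ties by a fixed rule.
>
> 1. *Screening round.* If $b_t(z_t^0)>G$, play $z_t^0$.
> 2. *Probing round.* If some $a\in\mathcal C_t$ has had fewer than $n_P$ probing rounds, play $a$ with the next recourse of its probing routine.
> 3. *Calibration round.* If some $a\in\mathcal C_t$ has $\|x_t(e_a)\|_{W_a^{-1}}>\epsilon$, play $(a,e_a)$.
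> 4. *Regular round.* Before the alarm, let SPOT$(B/(dK),N)$ act, add $\mu(\hat v_t)-r_t$ to $\hat D$, and raise the alarm if $\hat D>2E$. After the alarm, let a fresh copy of SPOT$(\sqrt{T/K},0)$ act.

Each maximization over $u$ has a quadratic objective on a ball, so it is a standard trust-region problem.

### 3.2. Theoretical Performance Guarantees of AUDIT

**Lemma 2 (Screening).** *Under coverage for the screening data, the gaps in screening rounds sum to $O(\ell^2B)$. In every other round, $\mathcal C_t$ contains an optimal arm, every anchor has $S_a(e_a)\le18G$, and every safe pair has gap at most $59G$. Playing a safe pair gives*
$$Y_t=f_t(a,u)-m_t+\delta_t+\xi_t/\mu'(m_t),\qquad|\delta_t|\le\epsilon/(2\sqrt d).\tag{4}$$

**Lemma 3 (Low-Regret Probing).** *There is a routine of fixed length $n_P\lesssim d\ell^2/\epsilon^2$ with the following property. Condition on screening data that satisfy coverage. With probability at least $1-1/(KT)$, the routine plays only safe pairs and, if it finishes, returns $\hat S_a$ with $|\hat S_a-S_a(e_a)|\lesssim\epsilon$.*

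**Proposition 1 (Audit Guarantee).** *With probability at least $1-3/T$, the non-regular rounds have total regret $O(\ell^2B)$, and $|\hat v_t-f_t^\star|\lesssim\epsilon\sqrt\ell$ in every regular round.*

Combining the audit with Theorem 1 gives our main result.

**Theorem 2 (Improvement Guarantee for Unknown LLM Quality).** *Under Assumption 1, let $B$ satisfy (3). Then AUDIT$(B)$ makes at most $\lceil d^2K^2T/B^2\rceil$ queries on every run, and for every LLM,*
$$\mathrm{Regret}(T)\le C\ell^2B+\min\Big\{2\kappa\bar\eta T,\ \frac{C\ell\,d^{3/2}KT}{B}\Big\}.$$

Substituting $B=\sqrt{dKT}$ gives the following.

**Corollary 1 (Warm Start at the Optimal Worst-Case Rate).** *Under Assumption 1, let $T\ge\max\{d^2K,\ C_0^2M_\mu^2d^5K\}$. Then AUDIT$(\sqrt{dKT})$ makes at most $dK$ queries, and*
$$\mathrm{Regret}(T)=\widetilde O\big(\min\{\bar\eta T+\sqrt{dKT},\ d\sqrt{KT}\}\big).$$

This differs from (1) in three ways.

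*(i) No tuning to the LLM.* One algorithm attains the rate $\min\{\eta T,d\sqrt{KT}\}$ for every $\eta\ge\sqrt{dK/T}$. Under (1), any $\Delta<d\sqrt{K/T}$ gives only a linear bound when $\eta$ is constant.

*(ii) Effort independent of the horizon.* When (1) improves on $d\sqrt{KT}$, its query bound $d^2K/\Delta^2$ exceeds $T$. Corollary 1 uses $dK$ queries.

*(iii) Average accuracy suffices.* The LLM may be badly wrong about some patients, since only $\bar\eta$ enters the bound.

### 3.3. Lower Bounds on Recourse Regret

Fix the linear link, standard Gaussian noise, the Euclidean norm, $\gamma=1/2$, and $d_I,d_M\ge d/3$. A policy $\pi$ may query before it acts. Let $\mathcal R_\pi(\eta)$ be its worst regret over parameters, fixed context sequences, and $\eta$-suboptimal LLMs. This quantity is nondecreasing in $\eta$.

**Theorem 3 (Lower Bounds).** *There are absolute constants $c,C>0$ such that the following hold for $d\ge C$, $T\ge d^2K$, every policy $\pi$, and every $\eta\ge0$.*

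*(a) With any number of queries,*
$$\mathcal R_\pi(\eta)\ge c\min\Big\{\eta T,\ \frac T{\sqrt d},\ \frac{d^{3/2}KT}{\mathcal R_\pi(0)}\Big\}.$$

*(b) If $d\ge C\log K$, then $\mathcal R_\pi(\eta)\ge c\min\{\eta T,d\sqrt{KT}\}$.*

*(c) If $\pi$ makes at most $N$ queries, where $dK\le N\le T/d^2$ and $d\ge C\log N$, then $\mathcal R_\pi(0)\ge c\,dK\sqrt{T/N}/\log N$.*

Part (a) is the central bound. Suppose a policy has worst-case regret at most $\Lambda d\sqrt{KT}$ and $T>(\Lambda/c)^2d^3K$. Then (a) gives $\mathcal R_\pi(0)\ge c\sqrt{dKT}/\Lambda$. Hence the additive term in Corollary 1 is necessary, and the tuned rate in (1) cannot hold for all $\eta$ at once.

Part (b) is a Euclidean counterpart of the lower bound in Cao et al. (2026). Together with (c), it completes the following comparison.

**Corollary 2 (Simultaneous Optimality).** *Let $\pi$ and $N$ be as in Theorem 3(c). For some $B$, AUDIT$(B)$ makes at most $N$ queries and satisfies $\mathcal R_{\mathrm{AUDIT}(B)}(\eta)\le C\ell^3\,\mathcal R_\pi(\eta)$ for all $\eta\ge0$.*

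## 4. Conclusion and Future Work

For Euclidean recourse, the regret under a perfect LLM and the worst-case regret trade off with product $\widetilde\Theta(d^{3/2}KT)$. This is a factor $\sqrt d$ below the square of the minimax rate. An LLM of unknown quality can therefore help without harming the worst-case rate.

Theorem 2 relies on Assumption 1, which Cao et al. (2026) do not impose. Without it we prove only Theorem 1. Adaptive contexts can raise minimax regret polynomially in linear bandits (Jin 2026), so the frontier may differ there. We also leave open query budgets below $dK$, the case $d_M\ll d$, and the logarithmic factors.

## Appendix A. Proofs in Section 2

### A.1. Proof of Lemma 1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$, with $\lambda\ge1$ and predictable $x_s$ of norm at most one. With probability at least $1-\delta$, for all $t$,
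$$\Big\|\sum_{s<t}\xi_sx_s\Big\|_{V_t^{-1}}^2\le\sigma^2\big(2\log(1/\delta)+\log\det(V_t/\lambda)\big).$$
Deterministically, $\sum_{s<t}\|x_s\|^2_{V_s^{-1}}\le2\log\det(V_t/\lambda)$.

The log-determinant is at most $d\log(1+T)\le d\ell$, which proves the second claim of the lemma. For the first claim, let $H(\theta)$ be the left side of (2). Since $\mu'\ge c_\mu$,
$$c_\mu\|\hat\theta_a-\theta_a^\star\|_{V_a}^2\le\langle H(\hat\theta_a)-H(\theta_a^\star),\hat\theta_a-\theta_a^\star\rangle=\Big\langle\sum_s\xi_s\check x_s-L_\mu\theta_a^\star,\ \hat\theta_a-\theta_a^\star\Big\rangle .$$
Apply Cauchy–Schwarz, take $\delta=1/(KT)$, and use a union bound over arms. ∎

### A.2. Proof of Theorem 1

Stack the arm parameters in $\mathbb R^{dK}$, and let $V$ be block diagonal with blocks $V_a$. Represent a pair by the vector with $\check x$ in block $a$ and zeros elsewhere. Let $z_t,z_t^L,z_t^\star$ be the played, LLM, and optimal pairs, and let $g_t,g_t^L$ be the gaps of the first two. Let $\theta_t$ be the iterate after projection. Put
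$$w_t=\|z_t\|_{V^{-1}},\qquad\Gamma_t=g_t-2\beta w_t^2 .$$
Sums run over the rounds in which SPOT acts. By Lemma 1,
$$\mathrm{Regret}(T)\le L_\mu\Big(4\beta dK\ell+\mathbb E\sum_t\Gamma_t\Big).\tag{5}$$

**Step 1: Robustness.** Under coverage, every feasible $z$ satisfies
$$|\langle\theta_t-\theta^\star,z\rangle|\le2\rho\|z\|_{V^{-1}}\le\beta\|z\|^2_{V^{-1}}+\rho^2/\beta .$$
Apply this to $z_t^\star$ and $z_t$, and use that $z_t$ maximizes the index. This gives $\Gamma_t\le2\rho^2/\beta$. Since $\Gamma_t\le2$ always, $\mathbb E\sum_t\Gamma_t\le2\rho^2T/\beta+2$. With (5) and $\rho^2\lesssim d\ell$, this proves the second entry of the minimum.

**Step 2: Effect of each update.** Track $\Phi=\|\theta-\theta^\star\|_V^2$, which starts at no more than $\kappa K$. Under coverage, projection does not increase $\Phi$. A query changes it by
$$2\beta\langle\theta_t-\theta^\star,z_t^L-z_t\rangle+\beta^2\|z_t^L-z_t\|^2_{V^{-1}} .$$
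We bound this using three facts:

- The choice of $z_t$ gives $\langle\theta_t,z_t^L-z_t\rangle\le\beta(w_t^2-\|z_t^L\|^2_{V^{-1}})$.
- By definition, $\langle\theta^\star,z_t^L-z_t\rangle=g_t-g_t^L$.
- We have $\|z_t^L-z_t\|_{V^{-1}}^2\le2\|z_t^L\|^2_{V^{-1}}+2w_t^2$.

The change is therefore at most $-2\beta(\Gamma_t-g_t^L)$.

For the reward update, let $\theta'$ be the iterate just before it and let $e=\langle\theta'-\theta^\star,z_t\rangle$. Then $r_t-\mu(\langle\theta',z_t\rangle)=\xi_t-c_\mu\nu e$ for some $\nu\in[1,\kappa]$ that does not depend on $\xi_t$. With $V_+=V+z_tz_t^\top$, the change in $\Phi$ is
$$e^2+2e(\xi_t/c_\mu-\nu e)+(\xi_t/c_\mu-\nu e)^2\|z_t\|_{V_+^{-1}}^2 .$$
Because $\|z_t\|^2_{V_+^{-1}}\le w_t^2\le1/\kappa$, its conditional mean is at most
$$e^2(1-2\nu+\nu^2/\kappa)+(\sigma/c_\mu)^2w_t^2\le(\sigma/c_\mu)^2w_t^2 .$$

**Step 3: Summation.** Let $N\ge1$. Let $\mathcal G_t$ be the event that, at the start of round $t$, coverage has always held and fewer than $N$ queries have been made. These events decrease with $t$, and $\Phi\ge0$. Telescoping $\mathbb E[\Phi\,1_{\mathcal G_t}]$ gives
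$$\frac{\beta N}T\,\mathbb E\sum_t1_{\mathcal G_t}(\Gamma_t-g_t^L)\le\kappa K+2(\sigma/c_\mu)^2dK\ell .$$
By Chebyshev's inequality, $T$ coins show at least $N$ heads with probability at most $2/N$. By Step 1, rounds outside $\mathcal G_t$ thus contribute at most $2+4\rho^2T/(\beta N)$ to $\mathbb E\sum_t\Gamma_t$. Finally, $0\le g_t^L\le\eta_t/c_\mu$. Substituting into (5) proves the first entry. ∎

## Appendix B. Proofs in Section 3.2

**Conditioning.** Give each round two independent random seeds. Generate its reward from the first if it is a screening round, and from the second otherwise. By Assumption 1(b), this leaves the law of the process unchanged.

Now condition on all first seeds. The screening data, $\mathcal C_t$, $m_t$, and the anchors become deterministic. Since $n_P$ is fixed and $W_a$ involves no calibration rewards, the type of every round and the arm probed or calibrated are deterministic too. The second seeds remain independent. The LLM affects none of these quantities.

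### B.1. Proof of Lemma 2

Coverage gives $|x_t(u)^\top\hat\theta_a-f_t(a,u)|\le\sqrt{b_tG}\le(b_t+G)/2$. Hence, for every pair,
$$f_t+\frac{b_t-G}2\le\overline f_t\le f_t+\frac{3b_t+G}2,\qquad f_t-b_t-G\le\underline f_t\le f_t.\tag{6}$$
Let $z^\star$ be an optimal pair. Then
$$U_t\ge f_t^\star+\frac{b_t(z^\star)-G}2\ge f_t^\star-\frac G2.\tag{7}$$
So the gap of $z_t^0$ is at most $\frac32b_t(z_t^0)+G$. In a screening round this is at most $\frac52b_t(z_t^0)$. By Lemma 1, these gaps sum to at most $5\rho^2dK\ell/G\lesssim\ell^2B$.

In any other round, (6) gives $U_t\le f_t^\star+2G$. With (7), this yields $|m_t-f_t^\star|\le2G$ and $b_t(z^\star)\le5G$. Therefore
$$\underline f_t(z^\star)\ge f_t^\star-6G\ge U_t-8G,$$
and the optimal arm is a candidate.

Conversely, by (6) and (7), any pair with $\underline f_t\ge U_t-8G$ has gap at most $9G$. So each candidate's best score is within $9G$ of $f_t^\star$. Also, the vector $u$ that defined $e_a$ has $S_a(u)\le9G$. If $\vartheta_a^\top e_a\ge0$, then $S_a(e_a)\le S_a(u)$. Otherwise $S_a(e_a)\le2\|\vartheta_a\|_2\le2S_a(u)$. In both cases $S_a(e_a)\le18G$.

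A safe pair has gap at most $9G+50G$, so $|f_t(a,u)-m_t|\le61G$. Taylor's theorem and (3) give (4), because
$$|\delta_t|\le\frac{M_\mu(61G)^2}{2c_\mu}\le\frac G{2d}=\frac\epsilon{2\sqrt d}.\qquad∎$$

### B.2. Proof of Lemma 3

Drop the arm index, and put $p=d_M$ and $S=S(e)\le18G$. Write $\vartheta=\alpha e+\vartheta_\perp$ with $\vartheta_\perp\perp e$. For a scale $\tau\in(0,1]$, let
$$y=\tau\alpha,\qquad h=\sqrt\tau\,\|\vartheta_\perp\|_2 .$$
Since $S=\|\vartheta\|_2-\alpha$,
$$h^2=\tau S^2+2yS,\qquad S=F_\tau(y,h):=\frac{\sqrt{y^2+\tau h^2}-y}\tau.\tag{8}$$

A *measurement along $v$* draws a uniform sign $\varsigma$, plays $u=(1-\tau)e+\varsigma v$, and records $\varsigma Y_t$. We use either $v=\tau e$, or $v\perp e$ with $\|v\|_2\le\sqrt\tau$. In both cases $\|u\|_2\le1$.

Suppose $y\le6G$. Then (8) gives $h\le24G$. The shortfall of $u$ is at most $\max\{S,\,S+2y,\,S+y+h\}\le48G$, so the play is safe. In (4), the terms that do not involve $\varsigma$ average out after multiplication by $\varsigma$. The recorded value therefore has mean within $\epsilon/(2\sqrt d)$ of $\vartheta^\top v$. Its centered version is $O(1)$-sub-Gaussian, because $|Y_t-\xi_t/\mu'(m_t)|\le2\kappa$.

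**Step 1: Choosing the scale.** Start at the largest $\tau=2^{-j}\le\min\{1,G\}$, with $j$ an integer. Let $\hat y$ be the average of $\lceil C\ell/\epsilon^2\rceil$ measurements along $\tau e$. Stop if $\hat y>2G$ or $\tau=1$. Otherwise double $\tau$ and repeat. There are $O(\ell)$ scales.

At the first scale, $y\le G$. At any scale with $y\le6G$, we have $|\hat y-y|\le\epsilon\le G$ except with probability $e^{-C'\ell}$, where $C'$ can be made as large as we wish. If we continue after an accurate estimate, then $y\le3G$, so the next scale has $y\le6G$.

By induction, outside these failure events, all plays are safe and the final scale satisfies
$$y\le6G,\qquad|\hat y-y|\le\epsilon,\qquad\text{and either }\tau=1\text{ or }\min\{y,\hat y\}\ge G.\tag{9}$$
We condition on such an outcome.

**Step 2: Estimating $h^2$.** Fix $k\in\{1,2,4,\dots\}$ with $k\le d$. Draw $\zeta$ uniformly from $\{\pm1\}^p$ and set $v=\sqrt{\tau/p}\,(I-ee^\top)\zeta$. Form two separate averages of $\lceil d/(k\epsilon^2)\rceil$ measurements along $v$. Multiply them by $\sqrt p$ to obtain $X$ and $X'$.

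Let $P=\sqrt\tau\,\vartheta_\perp^\top\zeta$, so that $\mathbb EP^2=h^2$ and $\mathbb EP^4\le3h^4$. Given $\zeta$, the variables $X,X'$ are independent, have means within $\epsilon$ of $P$, and have variances $O(k\epsilon^2)$. Thus
$$|\mathbb E[XX']-h^2|\le2h\epsilon+\epsilon^2,\qquad\mathbb E[(XX')^2]\lesssim(h^2+k\epsilon^2)^2 .$$
Average $k$ independent products of this kind, each with a fresh $\zeta$, to get $Z_k$. This uses at most $4d/\epsilon^2$ rounds. Since $2h\epsilon\le h^2/\sqrt k+\sqrt k\epsilon^2$, Chebyshev's inequality gives, with probability at least $3/4$,
$$|Z_k-h^2|\le C_2\big(h^2/\sqrt k+\sqrt k\,\epsilon^2\big).\tag{10}$$
Replace $Z_k$ by the median of $O(\ell)$ independent repetitions. Then (10) fails with probability at most $e^{-C'\ell}$. Do this for each of the $O(\ell)$ values of $k$.

**Step 3: Estimating $h$.** Let $\hat h\in[0,24G]$ be any number that satisfies (10) in place of $h$ for every $k$. Take $\hat h=0$ if there is none. On the good event, $h$ itself qualifies.

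Put $\bar h=\max\{h,\hat h\}$. If $\bar h\le\epsilon$, then $|\hat h-h|\le\epsilon$. Otherwise $1<\bar h^2/\epsilon^2\le576d$, so some available $k$ is within a constant factor of $\bar h^2/\epsilon^2$. For that $k$, two applications of (10) give
$$\bar h\,|\hat h-h|\le|\hat h^2-h^2|\lesssim\bar h\epsilon .$$
Hence $|\hat h-h|\lesssim\epsilon$.

**Step 4: Output.** Return $\hat S=F_\tau(\hat y,\hat h)$. The function $F_1$ is $2$-Lipschitz. For every $\tau$, on the convex region $\{y\ge G,\ 0\le h\le24G\}$,
$$|\partial_hF_\tau|\le h/y\le24,\qquad|\partial_yF_\tau|\le h^2/(2y^2)\le288 .$$
So (8) and (9) give $|\hat S-S|\lesssim\epsilon$.

The routine uses $O(d\ell^2/\epsilon^2)$ rounds, and we pad it to a fixed length by playing $e$. For large $C'$, its $O(\ell)$ failure events have total probability at most $1/(KT)$. ∎

### B.3. Proof of Proposition 1

Condition on first seeds for which screening coverage holds. Each calibration round of arm $a$ contributes more than $\epsilon^2$ to the elliptical potential sum for $W_a$. That sum is at most $2d\ell$ by A.1, so there are at most $2d\ell/\epsilon^2$ such rounds.

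Calibration plays are safe. By Lemma 3, so are all probing plays, except with probability $1/T$. Together they cost $O(KG\,d\ell^2/\epsilon^2)=O(\ell^2B)$. Lemma 2 gives the same bound for screening.

Now fix a regular round $t$ and $a\in\mathcal C_t$, and write $\phi=x_t(e_a)$. Then $\|\phi\|_{W_a^{-1}}\le\epsilon$. For each earlier calibration round $s$ of arm $a$, put $\omega_s=\phi^\top W_a^{-1}x_s(e_a)$. These weights are deterministic under the conditioning, and $\sum_s\omega_s^2\le\epsilon^2$. By (4),
$$\phi^\top(\tilde\theta_a-\theta_a^\star)=-\phi^\top W_a^{-1}\theta_a^\star+\sum_s\omega_s\delta_s+\sum_s\omega_s\frac{\xi_s}{\mu'(m_s)} .$$
The three terms are bounded in absolute value as follows.

- The first is at most $\epsilon$, since $W_a\succeq I$.
- The second is at most $\epsilon\cdot\sqrt{2d\ell/\epsilon^2}\cdot\epsilon/(2\sqrt d)\le\epsilon\sqrt\ell$, by Cauchy–Schwarz.
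- The third is $(\sigma\epsilon/c_\mu)$-sub-Gaussian. It is therefore $O(\epsilon\sqrt\ell)$ for all $(t,a)$, except with probability $1/T$.

Probing of every candidate is complete in a regular round. By Lemma 3, $\phi^\top\tilde\theta_a+\hat S_a$ is then within $O(\epsilon\sqrt\ell)$ of the best score of arm $a$. Since $\mathcal C_t$ contains an optimal arm, $|\hat v_t-f_t^\star|\lesssim\epsilon\sqrt\ell$. Screening coverage, probing, and calibration each fail with probability at most $1/T$. ∎

### B.4. Proof of Theorem 2

Only the first copy of SPOT makes queries, and it makes at most $N$. Condition (3) ensures that both copies meet the hypotheses of Theorem 1, and that $\epsilon T\ge d\sqrt{KT}$.

Let $D_t$ be the sum of the one-step regrets of the first copy up to round $t$, and let $D=D_T$. Theorem 1 gives
$$\mathbb ED\le\kappa\bar\eta T+C\ell B.\tag{11}$$
Summing over the rounds of that copy,
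$$\hat D_t-D_t=\sum_s\big(\mu(\hat v_s)-\mu(f_s^\star)\big)-\sum_s\xi_s .$$
Apply Proposition 1 to the first sum and the Azuma–Hoeffding inequality to the second. For large $C_1$, with probability at least $1-4/T$, we have $|\hat D_t-D_t|\le E$ for all $t$.

On this event, $D\le3E+2L_\mu$, and an alarm implies $D>E$. Since $D\le2L_\mu T$ always,
$$\mathbb ED\le3E+10L_\mu,\qquad\Pr(\text{alarm})\le\frac{\mathbb ED}E+\frac4T.\tag{12}$$

Given the history at the alarm, the second copy has expected regret $O(\ell d\sqrt{KT})$ by Theorem 1. This is at most $E$ for large $C_1$. Its contribution is therefore at most $\mathbb ED+4E/T$, where $E/T\lesssim\ell$. Adding the non-regular rounds,
$$\mathrm{Regret}(T)\le2\,\mathbb ED+C\ell^2B .$$
Now use (11), (12), and $E=C_1\ell d^{3/2}KT/B$. ∎

## Appendix C. Proofs in Section 3.3

Put $p=d_M$. For $Z\sim\mathcal N(0,I_p)$, let $Q(Z)=(\|Z\|_2^2-p)/\sqrt p$. Let $\Pi_0$ and $\Pi_1$ be the laws of $Z$ given that $Q(Z)$ lies in $I_0=[-2,-1]$ and $I_1=[1,2]$, respectively. Under $\Pi_0$, $\|Z\|_2<\sqrt p$. Under $\Pi_1$, $\|Z\|_2-\sqrt p\in[1/3,1]$.

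**Lemma 4 (Hidden Norm).** *There are absolute constants $c_0,p_0>0$ with the following property. Let $p\ge p_0$ and $ns^2\le c_0p$. Consider any procedure that adaptively takes at most $n$ measurements $sZ^\top u_i+\mathcal N(0,1)$ with $\|u_i\|_2\le1$, and set $u_i=0$ after it stops. Its transcript laws under $\Pi_0$ and $\Pi_1$ are within $1/4$ in total variation. Under either prior, $\mathbb E|Z^\top u_i|\le\sqrt p/8$ for all $i\le n$.*

*Proof.* By the central limit theorem, $Q(Z)$ converges in law to $\mathcal N(0,2)$. So for large $p$, the probabilities $\pi_j=\Pr(Q(Z)\in I_j)$ exceed an absolute constant $\pi_*>0$.

Work first under the unconditioned prior. Given the transcript, including internal randomness, $Z\sim\mathcal N(m,\Sigma)$ with $\Sigma=(I+s^2\sum_iu_iu_i^\top)^{-1}$. Thus
$$\mathbb E\|m\|_2^2=\mathbb E\operatorname{tr}(I-\Sigma)\le ns^2\le c_0p .$$
It follows that $\mathbb E(Z^\top u_i)^2\le c_0p+1$. Conditioning on $Q(Z)\in I_j$ multiplies this by at most $1/\pi_*$. This proves the second claim for small $c_0$ and large $p$.

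The vector $Z'=\Sigma^{-1/2}(Z-m)$ is standard Gaussian and independent of the transcript. Expanding $Z=m+\Sigma^{1/2}Z'$ gives $\operatorname{Cov}(\|Z\|_2^2,\|Z'\|_2^2)=2\,\mathbb E\operatorname{tr}\Sigma$. Both squared norms have mean $p$ and variance $2p$, so
$$\mathbb E\big(Q(Z)-Q(Z')\big)^2=\frac4p\,\mathbb E\operatorname{tr}(I-\Sigma)\le4c_0 .$$
For any $\alpha>0$, the probability that exactly one of $Q(Z),Q(Z')$ lies in $I_j$ is therefore at most
$$4c_0/\alpha^2+\Pr\big(Q(Z')\text{ is within }\alpha\text{ of an endpoint of }I_j\big).$$
Choose $\alpha$ small, then $c_0$ small and $p_0$ large, so that this is at most $\pi_*/8$.

For any transcript event $\mathcal H$, independence of $Z'$ now gives
$$\big|\Pr(\mathcal H,\ Q(Z)\in I_j)-\pi_j\Pr(\mathcal H)\big|\le\pi_*/8 .$$
Dividing by $\pi_j$ shows that each conditioned law is within $1/8$ of the unconditioned one. ∎

We also use a standard packing fact. For $m\ge2$ and $r\ge8\log m$, there are $m$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $1/2$. To see this, choose them greedily from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-r/8}$ of that set.

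In all instances below, $x_{t,M}=0$ and unspecified coordinates are zero. A lower bound on the regret averaged over a prior also bounds the worst case. In (a) and (b) we may assume $\eta>0$.

### C.1. Proof of Theorem 3(a)

Write $R_0=\mathcal R_\pi(0)$, and set
$$s=\min\Big\{\eta,\ \frac1{5\sqrt p},\ \frac{c_0p^{3/2}K}{32R_0}\Big\},\qquad n=1+\Big\lfloor\frac{8R_0}{(K-1)s\sqrt p}\Big\rfloor .$$
Then $ns^2\le s^2+c_0p/2\le c_0p$ for large $p$. It suffices to show that $\mathcal R_\pi(\eta)\ge sT/16$. If $n-1>T/2$, this follows from $\mathcal R_\pi(\eta)\ge R_0>sT/16$. So assume $n-1\le T/2$.

**Construction.** Every patient has first immutable feature $1/2$. Arm 1 has parameter zero. Arm $a\ge2$ has first immutable coefficient $-2s\sqrt p$ and mutable part $2sZ_a$. Its mean reward under recourse $u$ is $s(Z_a^\top u-\sqrt p)$. Its parameter norm is at most $5s\sqrt p\le1$ under either prior. The LLM always recommends arm 1 with no recourse.

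**A perfect LLM.** Draw all $Z_a$ independently from $\Pi_0$. Arm 1 is then optimal, so the expected regret is at most $R_0$.

Let $T_a$ count the pulls of arm $a$. Running $\pi$ until the $n$th pull of $a$ is a procedure covered by Lemma 4, with the other arms treated as internal randomness. The expected regret from the first $n$ pulls of $a$ is therefore at least
$$ns\sqrt p\,\big(\Pr(T_a\ge n)-\tfrac18\big).$$
Since $(K-1)ns\sqrt p/8>R_0$, some arm $a\ge2$ has $\Pr(T_a\ge n)<1/4$.

**An imperfect LLM.** Now draw that one $Z_a$ from $\Pi_1$ instead. The best mean reward lies in $[s/3,s]$, so the LLM is $\eta$-suboptimal. Every round that does not use $a$ costs at least $s/3$. By Lemma 4, $T_a\le n-1\le T/2$ with probability at least $1/2$. The expected regret is thus at least $sT/12$. ∎

### C.2. Proof of Theorem 3(b)

Let $n=\lfloor T/K\rfloor$, and define $s$ by $s\sqrt p=\min\{\eta/2,\ 1/12,\ p\sqrt{c_0/n}\}$. Take packing vectors $v_1,\dots,v_K$. Phase $b\in[K]$ lasts $n$ rounds and has immutable context $\frac12(1,v_b)$. Leftover rounds repeat the last context and are not counted below.

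Let $\theta^\star_{a,I}=8s\sqrt p\,(-1,v_a)$ and $\theta^\star_{a,M}=2sZ_a$, with independent $Z_a\sim\Pi_1$. These parameters have norm at most $12s\sqrt p\le1$.

In phase $b$, arm $b$ has mean $sZ_b^\top u$, and every other arm has mean at most zero. The LLM recommends arm $b$ with no recourse. This is $\eta$-suboptimal and reveals nothing about the $Z_a$.

Let $u_{a,i}$ be the recourse at the $i$th pull of $a$. That pull costs at least $s(\sqrt p-|Z_a^\top u_{a,i}|)$. Summing over $a$ and $i\le\min\{T_a,n\}$ gives one lower bound on the regret. Also, at least $(T_a-n)_+$ pulls of $a$ occur in other phases, and each costs at least $s\sqrt p$. This gives a second lower bound. Adding the two and applying Lemma 4,
$$2\,\mathrm{Regret}(T)\ge Kns\sqrt p-s\sum_a\sum_{i\le n}\mathbb E|Z_a^\top u_{a,i}|\ge\tfrac78Kns\sqrt p .$$
Since $T\ge d^2K$ and $p\ge d/3$, the claim follows. ∎

### C.3. Proof of Theorem 3(c)

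**Construction.** Let $r=\lceil8\log(48N)\rceil$. Split the immutable coordinates into $J=\lfloor d_I/(r+1)\rfloor\ge1$ groups of size $r+1$. A *cell* is a pair $(j,a)$ with $j\in[J]$ and $a\ge2$. There are $H=J(K-1)\le N$ cells. Put
$$m=16\lceil2N/H\rceil\le48N/H,\qquad n=\lfloor T/(48N)\rfloor\ge d,\qquad s=\frac1{16\sqrt n}.$$
Take packing vectors $v_{a,i}\in\mathbb R^r$ for $a\ge2$ and $i\in[m]$.

Cell $(j,a)$ owns $m$ blocks of $n$ rounds each. Its $i$th block has context $\frac12(1,v_{a,i})$ in group $j$. The blocks take $Hmn\le T$ rounds, and the remaining contexts are zero.

Each cell independently draws a uniform *special* index $I_{j,a}\in[m]$. Group $j$ of $\theta_a^\star$ is $2s(-3,\,4v_{a,I_{j,a}})$. Arm 1 and all mutable coefficients are zero. Then $\|\theta_a^\star\|_2\le10s\sqrt J\le1$.

In the special block of cell $(j,a)$, arm $a$ has mean $s$. Every other combination of a block and an arm $a'\ge2$ has mean at most $-s$. The LLM recommends the optimal arm with no recourse.

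**One cell.** Fix $(j,a)$ and condition on the other special indices. Consider a modified run in which every query in this cell's blocks is answered with arm 1. Halt this run just before its $(m/8+1)$st such query or its $(n+1)$st pull of $a$ on group-$j$ contexts.

Let $\mathcal L$ list the blocks of this cell that received a query or at least $n/2$ pulls of $a$ in the modified run. Then $|\mathcal L|\le m/8+2\le m/4$.

If group $j$ of $\theta_a^\star$ were $2s(-3,0)$, the list would be independent of $I_{j,a}$. This replacement changes the means of at most $n$ observations, each by at most $4s$. The Kullback–Leibler divergence is thus at most $8ns^2=1/32$. Pinsker's inequality gives
$$\Pr(I_{j,a}\in\mathcal L)\le\tfrac14+\tfrac18 .$$

When $I_{j,a}\notin\mathcal L$, the real run agrees with the modified run until the latter halts. One of the following then holds in the real run:

1. It makes more than $m/8$ queries in this cell's blocks.
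2. It pulls $a$ at least $n/2$ times on group-$j$ contexts outside the special block.
3. It fails to pull $a$ in at least $n/2$ rounds of the special block.

**Summation.** At most $8N/m\le H/4$ cells satisfy the first alternative. So in expectation at least $3H/8$ cells satisfy the second or third.

A pull with negative mean costs at least $s$, and so does a missed special round. The two costs add if they occur in the same round. Hence
$$\mathcal R_\pi(0)\ge\frac{3H}8\cdot\frac{ns}2=\frac{3H\sqrt n}{256}\ge\frac{c\,dK}{\log N}\sqrt{\frac TN}.\qquad∎$$

### C.4. Proof of Corollary 2

Take
$$B=\max\big\{dK\sqrt{T/N},\ \min\{\mathcal R_\pi(0),\sqrt{dKT}\}\big\}.$$
Then $d^2K\le B\le\sqrt{dKT}$, so (3) holds with $M_\mu=0$. AUDIT$(B)$ makes at most $N$ queries. By Theorem 3(c), $B\lesssim\ell\,\mathcal R_\pi(0)\le\ell\,\mathcal R_\pi(\eta)$.

It remains to show that $\min\{\eta T,\ d^{3/2}KT/B\}\lesssim\mathcal R_\pi(\eta)$.

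- If $\mathcal R_\pi(0)\le\sqrt{dKT}$, then $B\ge\max\{\mathcal R_\pi(0),d^2K\}$, and Theorem 3(a) gives the inequality.
- Otherwise $B=\sqrt{dKT}$, and Theorem 3(b) gives it.

Substituting both bounds into Theorem 2 completes the proof. ∎
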